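\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\epsilon{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Learning discrete distributions:\\
user-level privacy from one Gaussian mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
User-level differential privacy protects all $m$ samples held by a user. Liu,
Suresh, Yu, Kumar, and Riley showed that under this constraint, a distribution on
$k$ symbols can be learned to $\ell_1$ error $\alpha$ in polynomial time from
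$\tilde{\cO}(k/(m\alpha^2)+k/(\sqrt m\alpha\epsilon)+\sqrt k/\epsilon)$ users.

We give a proof of their theorem that takes about a page. It rests on one
observation: if $Y_1,\ldots,Y_m$ are independent signs with mean $\mu$, then for
every $n\le m$ the product $\prod_{t\le n}(1+\ii Y_t/\sqrt m)$ has modulus at most
$\sqrt e$ and expectation exactly $(1+\ii\mu/\sqrt m)^n$. We release averages of
such products with a single Gaussian mechanism and recover $\mu$ by repeated square
roots. The proof needs no private selection, clipping, composition theorem, or
estimate on binomial probabilities, and it treats $k\le m$ and $k\ge m$ alike. It
also removes the factor $\log(km/\alpha)$ from the two leading terms of the original
bound.
\end{abstract}

\section{Introduction}

\subsection{Differential privacy}

Differential privacy \citep{DMNS06} limits how much the output of an algorithm can
reveal about one contribution to its input.

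\begin{definition}
A randomized algorithm $A$ is $(\epsilon,\delta)$-differentially private if
\[
\Pr[A(D)\in\mathcal S]\le e^{\epsilon}\Pr[A(D')\in\mathcal S]+\delta
\]
for all adjacent datasets $D,D'$ and all measurable sets $\mathcal S$.
\end{definition}

In this paper a contribution is everything that one user holds: $D$ and $D'$ are
adjacent if one is obtained from the other by replacing the samples of a single
user. This is known as user-level privacy.

\subsection{Learning discrete distributions}

We use the model of \citet{LSYKR20}. Let $\Delta_k$ be the set of distributions on
$[k]=\{1,\ldots,k\}$. There are $s$ users, and user $u$ holds
$X_1(u),\ldots,X_m(u)$. All $sm$ samples are drawn independently from an unknown
$p\in\Delta_k$. An algorithm $A$ outputs $\hat p\in\Delta_k$, and its error is
$\ell_1(p,\hat p)=\sum_x|p_x-\hat p_x|$. The user complexity of an
$(\epsilon,\delta)$-differentially private algorithm $A$ is
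\[
S^A_{m,\alpha,\epsilon,\delta}
=\min\Big\{s:\ \sup_{p\in\Delta_k}\EE[\ell_1(p,\hat p)]\le\alpha\Big\}.
\]
Throughout, $k\ge2$, $m\ge1$, $0<\alpha\le1$, $0<\epsilon\le1$, and $0<\delta<1$.
Bounds on the number of users are rounded up to an integer. We write $\log$ for the
natural logarithm, $\ii$ for the imaginary unit, and
\[
\lambda=\frac1\epsilon\sqrt{\log\frac1\delta}.
\]

\section{Previous results}
\label{sec:previous}

The only privacy tool we need is the Gaussian mechanism, together with the fact that
post-processing preserves privacy.

\begin{lemma}[Gaussian mechanism]
\label{lem:gauss}
Let $\delta\le1/2$, and let $f$ map datasets to $\RR^d$ with
$\|f(D)-f(D')\|_2\le B$ for all adjacent $D,D'$. Adding independent
$\mathcal N(0,(2\lambda B)^2)$ noise to each coordinate of $f(D)$ is
$(\epsilon,\delta)$-differentially private.
\end{lemma}

This is \citet[Theorem A.1]{DR14}, applied with privacy parameter $0.9\epsilon<1$
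and $c=1.8\sqrt{\log(1/\delta)}$, which satisfies $c^2>2\log(1.25/\delta)$. Used on
the pooled histogram, it gives user complexity $\cO(k/(m\alpha^2)+\lambda k/\alpha)$,
whose second term does not improve with $m$. The main theorem of \citet{LSYKR20}
gains a factor of nearly $\sqrt m$ in that term.

\begin{theorem}[{\citealp[Theorem 2]{LSYKR20}}]
\label{thm:original}
There is a polynomial time $(\epsilon,\delta)$-differentially private algorithm $A$
with
\[
S^A_{m,\alpha,\epsilon,\delta}
=\cO\left(\log\frac{km}{\alpha}\cdot\max\left(\frac{k}{m\alpha^2}
+\frac{\lambda k}{\sqrt m\,\alpha},\ \lambda\sqrt k\right)\right).
\]
\end{theorem}

The original proof learns the binomial distribution of each symbol's count by private
hypothesis selection \citep{BKSW19}. It passes to the parameters through a two-sided
estimate on the total variation between binomials, and combines the symbols by strong
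composition. For $k\ge m$ it adds a second estimator and analyzes large, medium, and
small probabilities separately.

The shortest later route we know to bounds of this form is private mean estimation,
applied to the users' empirical distributions. One privately finds a small region
containing most of them, clips them to it, and adds noise proportional to its size.
\citet{LSA21} do this with a random rotation and a private median in each coordinate.
The region can also be shrunk over several rounds of clipping \citep{BDKU20,AKMMSU24},
or found by methods that work with far fewer than $\sqrt k$ users
\citep{EMN21,Lowy26}. A proof along these lines has four parts: the users' averages
concentrate, the private search finds them, clipping does little harm, and the stages
are jointly private.

In the local model, \citet{ALS22}, building on \citet{ACLST21}, reduce the problem to
$k$ coins with a Hadamard matrix. They localize the bias of each coin and then invert
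a binomial tail probability, and their protocol can be made non-interactive. For pure
privacy, \citet{GKKMMZ23} obtained the optimal user complexity up to logarithmic
factors, and \citet{KMMMU26} achieved it in polynomial time using sum-of-squares.

\section{New results}

We prove Theorem~\ref{thm:original} in the following stronger form.

\begin{theorem}
\label{thm:main}
There is a polynomial time $(\epsilon,\delta)$-differentially private algorithm $A$
with
\[
S^A_{m,\alpha,\epsilon,\delta}
=\cO\left(\frac{k}{m\alpha^2}+\frac{\lambda k}{\sqrt m\,\alpha}
+\lambda\sqrt k\,\log\frac{km}{\alpha}\right).
\]
\end{theorem}

Theorem~\ref{thm:original} follows because $\log(km/\alpha)\ge\log2$. We do not
revisit the lower bounds of \citet{LSYKR20} or their extension to users with unequal
numbers of samples.

The proof is short because each user contributes a fixed statistic that is bounded on
\emph{every} input and has an \emph{exactly known} expectation. There is no region to
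search for and nothing to clip, and privacy is one sensitivity calculation. The four
parts listed in Section~\ref{sec:previous} give way to an elementary fact about square
roots (Lemma~\ref{lem:roots}). The only results we quote are Lemma~\ref{lem:gauss} and
Hoeffding's bound.

The ingredients have earlier sources. The reduction to coins is the one in
\citet{ALS22}, and goes back to Hadamard response \citep{ASZ19}. Bounded products of
the form $\prod_t(1+\ii\theta Y_t)$ are a classical device for proving central limit
theorems \citep{SZ47,McLeish74}. Recovering a number from rough estimates of its
$2^j$-th powers is the idea of phase estimation \citep{Kitaev95,KLY15}. Queries fixed
in advance at many scales also appear in estimation under communication constraints
\citep{ACLST21,Miao26}. Our contribution is to use these products as user-level
statistics, which we have not seen done before.

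\section{Algorithms}

We first treat a single coin and then a general distribution. In this section $k$ and
$m=2^J$ are powers of two and $\delta\le1/2$. Appendix~\ref{app:main} removes these
assumptions in a few lines.

\subsection{Algorithm for a single coin}

Suppose that a user holds independent signs $Y_1,\ldots,Y_m\in\{\pm1\}$ with mean
$\mu$, and let $z=1+\ii\mu/\sqrt m$. For every $n\le m$,
\begin{equation}
\label{eq:product}
\left|\prod_{t=1}^n\Big(1+\frac{\ii Y_t}{\sqrt m}\Big)\right|
=\Big(1+\frac1m\Big)^{n/2}\le\sqrt e,
\qquad
\EE\left[\prod_{t=1}^n\Big(1+\frac{\ii Y_t}{\sqrt m}\Big)\right]=z^n.
\end{equation}
The first statement holds for arbitrary signs, and the second follows from
independence.

So the power $z^m$ can be released with about the same noise as the mean of one sign.
Taking an $m$-th root divides the error by $m$, and passing from $z$ to $\mu$
multiplies it by $\sqrt m$. This is where the gain of $\sqrt m$ comes from. To find
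the correct root we take $J$ successive square roots, using rough estimates of
$z^{m/2},z^{m/4},\ldots,z$ to choose the signs. Algorithm~\ref{alg:roots} does this,
and its guarantee is proved in Appendix~\ref{app:roots}.

\begin{algorithm}[ht]
\caption{Repeated square roots: Roots($w_0,\ldots,w_J$)}
\label{alg:roots}
\begin{algorithmic}[1]
\STATE \textbf{Input}: complex numbers $w_0,\ldots,w_J$.
\STATE Set $v_J=w_J$.
\STATE For $j=J-1,\ldots,0$, let $v_j$ be the square root of $v_{j+1}$ nearer to
$w_j$, breaking ties arbitrarily.
\RETURN $v_0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:roots}
Let $z\in\CC$ with $|z|\ge1$. If $|w_j-z^{2^j}|<1/2$ for all $0\le j\le J$, then the
output of Algorithm~\ref{alg:roots} satisfies
\[
|v_0-z|\le\frac2m\,|w_J-z^m|.
\]
\end{lemma}

\subsection{Algorithm for $k$ symbols}

Let $H\in\{\pm1\}^{k\times k}$ be the Hadamard matrix obtained as a tensor power of
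$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $H/\sqrt k$ is
orthogonal. Row $a$ turns a sample $X\sim p$ into a sign $H_{a,X}$ with mean
$(Hp)_a$. Algorithm~\ref{alg:learn} estimates these $k$ means together and inverts
$H$. The bound in Lemma~\ref{lem:roots} depends only on the error in the highest
power, so that power receives less noise than the others.

\begin{algorithm}[ht]
\caption{Learning a distribution: Learn($D,\epsilon,\delta$)}
\label{alg:learn}
\begin{algorithmic}[1]
\STATE \textbf{Input}: dataset $D$ of $s$ users with $m=2^J$ samples each, privacy
parameters $\epsilon,\delta$.
\STATE Let $\sigma=10\lambda\sqrt k/s$. Set $\sigma_J=\sigma$, and
$\sigma_j=\sigma\sqrt J$ for $0\le j<J$.
\STATE For each $a\in[k]$ and $0\le j\le J$, compute
\[
F_{a,j}=\frac1s\sum_{u=1}^s\prod_{t=1}^{2^j}
\Big(1+\frac{\ii H_{a,X_t(u)}}{\sqrt m}\Big),
\qquad w_{a,j}=F_{a,j}+\sigma_jZ_{a,j},
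\]
where the real and imaginary parts of all the $Z_{a,j}$ are independent
$\mathcal N(0,1)$ variables.
\STATE For each $a\in[k]$, let
$\hat\mu_a=\sqrt m\cdot\operatorname{Im}\,\mathrm{Roots}(w_{a,0},\ldots,w_{a,J})$.
\RETURN $\hat p$, the Euclidean projection of $H^{-1}\hat\mu$ onto $\Delta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:learn}
Let $k$ and $m$ be powers of two, $\delta\le1/2$, and $L=\log_2(16km/\alpha)$.
Algorithm~\ref{alg:learn} is $(\epsilon,\delta)$-differentially private. If
\begin{equation}
\label{eq:users}
s\ge100\max\left(\frac{k}{m\alpha^2},\ \frac{\lambda k}{\sqrt m\,\alpha},\
\lambda\sqrt k\,L\right),
\end{equation}
then $\EE[\ell_1(p,\hat p)]\le\alpha$ for every $p\in\Delta_k$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}.

\section{Conclusion}

The user complexity obtained by \citet{LSYKR20} is achieved, with fewer logarithmic
factors, by adding Gaussian noise once to a sum over users. Their Theorem~1 shows that
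the gain of $\sqrt m$ is impossible for algorithms that see only the summed counts.
Algorithm~\ref{alg:learn} shows that a single sum is enough once each user applies a
fixed nonlinear map to their samples. It would be interesting to find equally short
proofs for pure privacy and for far fewer than $\sqrt k$ users, two settings that our
argument does not cover.

\appendix

\section{Analysis of the algorithms}

\subsection{Proof of Lemma~\ref{lem:roots}}
\label{app:roots}

Let $d_j=|v_j-z^{2^j}|$, so that $d_J=|w_J-z^m|<1/2$. Suppose that $d_{j+1}<1/2$. Put
$y=z^{2^j}$, and let $v$ be a square root of $v_{j+1}$ with $|v-y|\le|v+y|$. These
two distances sum to at least $2|y|\ge2$, so $|v+y|\ge1$ and
\[
|v-y|\le|v^2-y^2|=d_{j+1}<1/2.
\]
Both $v$ and $w_j$ are thus at distance less than $1/2$ from $y$, which gives
$|v-w_j|<1<|v+w_j|$. Hence the algorithm picks $v_j=v$, and $d_j<1/2$. Moreover,
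\[
d_{j+1}=d_j\,|v+y|\ge d_j(2-d_j),
\qquad\text{that is,}\qquad 1-d_{j+1}\le(1-d_j)^2.
\]
By downward induction this holds for all $j<J$. Since $e^{-2x}\le1-x\le e^{-x}$ on
$[0,1/2]$,
\[
e^{-2d_J}\le1-d_J\le(1-d_0)^m\le e^{-md_0},
\]
and therefore $d_0\le2d_J/m$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

\textbf{Differential privacy:} Regard $f(D)=(\sigma F_{a,j}/\sigma_j)_{a,j}$ as a
vector in $\RR^{2k(J+1)}$. By \eqref{eq:product}, replacing one user changes each
$F_{a,j}$ by at most $2\sqrt e/s$. Since $\sum_j\sigma^2/\sigma_j^2\le2$,
\[
\|f(D)-f(D')\|_2\le\frac{2\sqrt e}{s}\sqrt{2k}\le\frac{5\sqrt k}{s}
=\frac{\sigma}{2\lambda}.
\]
By Lemma~\ref{lem:gauss}, the vector
$f(D)+\sigma Z=(\sigma w_{a,j}/\sigma_j)_{a,j}$ is
$(\epsilon,\delta)$-differentially private. The output $\hat p$ is a function of this
vector.

\medskip\noindent
\textbf{Utility:} Let $\mu=Hp$, $z_a=1+\ii\mu_a/\sqrt m$, and
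$\xi_{a,j}=w_{a,j}-z_a^{2^j}$. By \eqref{eq:product}, $F_{a,j}$ is an average of $s$
independent variables with mean $z_a^{2^j}$ and modulus at most $\sqrt e$. Let $G$ be
the event that $|\xi_{a,j}|<1/2$ for all $a$ and $j$.

We first show that $G$ is likely. By Hoeffding's lemma \citep{Hoeffding63}, the real
and imaginary parts of $\xi_{a,j}$ are sub-Gaussian with variance proxy
$V_j=e/s+\sigma_j^2$. Thus each has absolute value at least $r$ with probability at
most $2\exp(-r^2/(2V_j))$. Since $\lambda\sqrt k\ge\sqrt{2\log2}>1$, the third term
of \eqref{eq:users} gives $s\ge100L$. It also gives
$\sigma_j^2\le L\sigma^2\le1/(100L)$, so $V_j\le(e+1)/(100L)\le1/(16L)$. Taking
$r=1/\sqrt8$ and a union bound over the $k(J+1)\le km$ pairs $(a,j)$,
\[
\Pr[G^c]\le4km\,e^{-L}\le\alpha/4.
\]

On $G$, Lemma~\ref{lem:roots} applies to each $z_a$, because $|z_a|\ge1$, and gives
$|\hat\mu_a-\mu_a|\le2|\xi_{a,J}|/\sqrt m$. Projection onto $\Delta_k$ does not
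increase the Euclidean distance to $p$, and $H/\sqrt k$ is orthogonal. So on $G$,
\[
\ell_1(p,\hat p)\le\sqrt k\,\|\hat p-p\|_2
\le\sqrt k\,\|H^{-1}(\hat\mu-\mu)\|_2=\|\hat\mu-\mu\|_2
\le\frac2{\sqrt m}\Big(\sum_{a=1}^k|\xi_{a,J}|^2\Big)^{1/2}.
\]
The first two terms of \eqref{eq:users} show that $1/s$ and $\sigma^2$ are both at
most $m\alpha^2/(100k)$. Hence
\[
\EE|\xi_{a,J}|^2\le\frac es+2\sigma^2\le\frac{m\alpha^2}{16k}.
\]
Outside $G$ the error is at most $2$. By Jensen's inequality,
\[
\EE[\ell_1(p,\hat p)]
\le\frac2{\sqrt m}\Big(k\cdot\frac{m\alpha^2}{16k}\Big)^{1/2}+2\Pr[G^c]
\le\frac\alpha2+\frac\alpha2=\alpha,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{General $k$ and $m$:} Let $\delta\le1/2$. Round $m$ down to a power of two by
discarding samples, and round $k$ up to a power of two by adding symbols of
probability zero. Each changes by a factor less than two. Run
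Algorithm~\ref{alg:learn} and move any mass on the added symbols to symbol $1$, which
does not increase the error. Theorem~\ref{thm:learn} gives the stated bound, since
$L=\cO(\log(km/\alpha))$.

\medskip\noindent
\textbf{Running time:} For each $u$ and $a$, the $J+1$ products are prefixes of one
product of length $m$. Projection onto $\Delta_k$ is done by sorting. In total the
algorithm uses $\cO(skm+k^2)$ arithmetic operations, square roots, and Gaussian draws.

\medskip\noindent
\textbf{Large $\delta$:} If $\delta>1/2$, no noise is needed. Take
$n=\lceil k/(m\alpha^2)\rceil$ pairs of users, keep one user at random from each
pair, and output the empirical distribution of the kept samples. Any given user is
ignored with probability $1/2$, so this is $(0,1/2)$-differentially private. The
expected error is at most $\sum_x\sqrt{p_x/(nm)}\le\sqrt{k/(nm)}\le\alpha$. \qed

\end{document}
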